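# LEARNING OPTIMAL INDIVIDUALIZED DOSE RULES WITHOUT PROXIES UNDER ROUGH DOSE ASSIGNMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Proximal methods learn dose rules under unmeasured confounding by using proxy variables with known exclusion restrictions. We show that a continuous dose can supply the missing information itself. Suppose that the log-density of the dose is a smooth term plus $U^\top B(a)$, where $U$ is the hidden confounder and $B$ is an unknown rough path with nondegenerate local covariance. Suppose also that this covariance and the mean response are smoother in the dose than $B$. We require a geometric condition on the support of $U$, met by finite sets and boxes, and an asymmetry condition. Then the observed law identifies the optimal rule based on all covariates, and the value of the oracle rule that sees $U$. No proxy, instrument, bridge function or completeness condition is used. The outcome may be binary, and the dimension and support of $U$ may be unknown. The condition on $B$ holds almost surely for Matérn paths of any order and any positive amplitude. Under uniform regularity bounds, we obtain polynomially decaying regret for a known number of separated latent classes, and consistency for a continuous confounder with known support.

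## 1 INTRODUCTION

An individualized dose rule (IDR) assigns a continuous treatment according to a patient's covariates. Chen et al. (2016) learn such rules when all confounders are measured. When some are not, proximal causal inference uses a treatment-inducing proxy $Z$ and an outcome-inducing proxy $W$ (Miao et al., 2018; Cui et al., 2024). Qi et al. (2024) and Shen & Cui (2023) apply it to binary treatment rules.

Our starting point is Anonymous (2026), which extends this approach to doses. It identifies rules based on $W$ and ordinary covariates $X$. Rules that also read $Z$ need an auxiliary proxy $Z^*$. Its authors name three limitations: the proxies must be valid, an auxiliary proxy must be available, and performance depends on how informative the proxies are.

Other work weakens these requirements but retains a proxy. Schott (2026) identifies interventional laws containing both proxies through extended bridge functions. Kuroki & Pearl (2014) and Vollmer et al. (2026) use one proxy with a known error mechanism. Jung (2026) needs valid blocks of proxies but need not know which they are. Without proxies, smoothness restrictions give bounds (Zhang, 2026). Bunching of the dose gives a test of exogeneity (Caetano, 2015). It also identifies effects at the bunching point, and elsewhere under smoothness of the selection bias (Caetano et al., 2025).

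The regret analysis of Anonymous (2026) assumes that the response is Lipschitz in the dose, but assumes no such smoothness of the assignment density. We exploit this difference. If latent states react differently to fine-scale irregularities in dose assignment, the local volatility of the observed dose density depends on the mix of states receiving that dose. This volatility is itself rough, and its volatility reveals more about the mix. Iterating recovers the latent structure.

We make three contributions.

1. In a factor model for rough assignment, with geometric and asymmetry conditions (Assumptions 1–4), we identify the latent mean structure up to a linear change of coordinates. This gives the optimal IDR and the oracle value, with no exclusion restriction on any covariate.
2. We verify the roughness condition for Matérn processes. We show by counterexample that smoothness of the response, smoothness of the local covariance and the geometric condition cannot be omitted.
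3. Under uniform bounds, we give an explicit learner with polynomial regret for finitely many separated classes, and a consistent learner for a known general support.

Several ideas come from elsewhere. Datta & Stein (2025) use a smoothness gap to remove spatial confounding, with roughness measured over locations. Quadratic variation serves as an additional observation in noise-free filtering (Joannides & Le Gland, 1997). Singer & Coifman (2008) use local covariances to recover latent diffusions from an invertible multivariate observation. We observe only two scalar curves, whatever the latent dimension. The main step is to prove that iterated covariations of one of them reach every latent direction (Lemma 3).

Section 2 fixes notation and Section 3 treats identification. Section 4 describes the learners, Section 5 states their guarantees, and Section 6 discusses limitations. Proofs are in the appendix.

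## 2 PRELIMINARIES

We observe independent copies of $(L,A,Y)$. The dose $A$ lies in $[0,1]$, the outcome $Y$ is bounded, and $L$ collects all pre-treatment covariates. With $U$ unobserved and $Y(a)$ the potential outcome, put
$$\mu(a,u,l)=\mathbb E[Y(a)\mid U=u,L=l],\qquad Q(a,l)=\mathbb E[Y(a)\mid L=l].$$
An IDR $d$ has value $V(d)=\mathbb E[Q(d(L),L)]$, which is maximized by $d^*(l)\in\arg\max_a Q(a,l)$. The oracle value is $V_{\rm oracle}=\mathbb E[\max_a\mu(a,U,L)]$.

We write $C^\beta$ for the Hölder space on $[0,1]$, with $\beta=1$ meaning Lipschitz. Fix a roughness order $\alpha>0$ and let $r=\lceil\alpha\rceil+1$. For a step $t\in\{2^{-1},2^{-2},\dots\}$ and an interval $I\subset[0,1-rt]$, define
$$\Delta_tf(a)=\sum_{i=0}^r(-1)^{r-i}\binom ri f(a+it),\qquad [f,g]_t(I)=t^{-2\alpha}\int_I\Delta_tf\,\Delta_tg\,da .$$
If $[f,g]_t(I)\to\int_Ih$ for a continuous $h$ and every closed interval $I\subset[0,1)$, we call $h$ the *bracket* $[f,g]$. It is a pathwise local covariance (Föllmer, 1981; Istas & Lang, 1997), determined by the functions $f$ and $g$ alone.

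## 3 CONTINUOUS DOSE FINDING WITHOUT PROXIES

### 3.1 BASIC ASSUMPTIONS

**Assumption 1** *(Consistency and latent unconfoundedness).* $Y=Y(A)$, where $Y(a)=f(a,U,L,\varepsilon)$ for a bounded measurable $f$, and $\varepsilon\perp\!\!\!\perp A\mid(U,L)$.

Every covariate may affect both dose and outcome. The next three assumptions are imposed for almost every $l$. All objects in them may depend on $l$, which we suppress.

**Assumption 2** *(Rough assignment).* There are $\beta\in(\alpha,\alpha+1]$, $\gamma\in(\max\{\alpha/2,\alpha-1\},\alpha]$, $\eta\in(0,1]$ and $M<\infty$ such that:

1. The law $P$ of $U$ has compact support $K$ that spans $\mathbb R^m$, $m\ge1$, and the dose has conditional density
$$\pi(a\mid u)=\exp\{s(a,u)+u^\top B(a)\}.$$
2. For every $u\in K$, the functions $s(\cdot,u)$ and $\mu(\cdot,u)$ have $C^\beta$ norm at most $M$.
3. $B$ has $C^\gamma$ norm at most $M$. There are positive definite matrices $\Sigma(a)$, with $C^\beta$ norm at most $M$, such that for all $i,j,t,I$,
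$$\Big|[B_i,B_j]_t(I)-\int_I\Sigma_{ij}\Big|\le Mt^\eta .$$

The smooth term $s$ can produce strong confounding, and $s$ and $\mu$ need only be measurable in $u$. For $\alpha<1$, a response that is Lipschitz in the dose is smooth enough. For $m$ latent classes the factor form is automatic: take $K=\{e_1,\dots,e_m\}$, $s=0$ and $B_i=\log\pi(\cdot\mid e_i)$. The substantive restriction is that every contrast between latent states has a rough component with smooth local variance.

**Assumption 3** *(Angular support).* For every $m\times m$ matrix $T$, the set $TK$ has finitely many points of largest Euclidean norm.

This holds whenever the convex hull of $K$ is a polytope, because points of largest norm are vertices of the image polytope. Finite sets and finite unions of boxes are examples. It also holds for a polynomial arc $K=\phi([0,1])$, because the polynomial $|T\phi|^2$ is constant only if $T\phi$ is.

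Define
$$\rho_a(du)=\pi(a\mid u)P(du),\qquad \mu_0=1,\quad\mu_1=\mu,\qquad p_j(a)=\int\mu_j(a,u)\rho_a(du).$$
Then $p_0$ is the observed dose density and $p_1(a)=p_0(a)\,\mathbb E[Y\mid A=a]$. We write $\mu_j\rho_a$ for the measure $\mu_j(a,u)\rho_a(du)$, and $T_*$ for push-forward by $T$.

**Assumption 4** *(Asymmetry).* If $TK=K$ and, at some dose $a$, both $T^\top\Sigma(a)T=\Sigma(a)$ and $T_*(\mu_j\rho_a)=\mu_j\rho_a$ for $j=0,1$, then the matrix $T$ is the identity.

This lets us follow latent states across doses. It is vacuous if $K$ has no linear symmetry. For latent classes, it holds unless two classes have the same weight, response and local variance at the same dose.

### 3.2 OPTIMAL POLICY IDENTIFICATION

**Theorem 1.** *Suppose a model satisfies Assumptions 1–4. Let a second model, marked by primes, satisfy Assumptions 1–3 with the same $\alpha$ and have the same $p_0$ and $p_1$. Then $m'=m$, and there is one invertible matrix $T$ with*
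$$T_*P=P',\qquad T_*(\mu_j\rho_a)=\mu'_j\rho'_a\quad\text{for all }a\in[0,1],\ j=0,1 .$$
*Consequently the law of $(L,A,Y)$ identifies $Q$, the value of every IDR, the set of optimal IDRs, and $V_{\rm oracle}$.*

None of $m,K,P,s,B,\Sigma$ is assumed known. To see the mechanism, take $m=1$, $K\subset(0,\infty)$ and $\Sigma\equiv1$. Let $g_q(a)=\int u^q\mu_j\,d\rho_a$, so that $g_0=p_j$. A chain rule gives
$$[p_0,p_0]=\Big(\int u\,d\rho_a\Big)^2,\qquad g_{q+1}=\frac{[g_q,p_0]}{[p_0,p_0]^{1/2}} .$$
Thus the observed curves determine every moment of the latent measures.

In general we use the expressions $E_0(f)=f$, $E_1(f;g)=[f,g]$ and
$$E_{q+1}(f;g,\dots,g)=\big[E_q(f;g,\dots,g),\,g\big]-\tfrac q2\,E_q\big(f;g,\dots,g,[g,g]\big). \tag{1}$$
At each stage, polarization defines the symmetric multilinear version $E_q(f;g_1,\dots,g_q)$. Lemma 2 shows that
$$h_{j,q}(a):=E_q(p_j;p_0,\dots,p_0)(a)=\int x(a,u)^q\mu_j(a,u)\rho_a(du), \tag{2}$$
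where $x(a,u)=u^\top\Sigma(a)\int v\,\rho_a(dv)$.

### 3.3 SCOPE OF THE ASSUMPTIONS

Exponentiating and normalizing a Gaussian process is a standard model for an unknown density (Lenk, 1988). With a Matérn process, it satisfies our roughness condition.

**Proposition 1.** *Let $\xi_1,\dots,\xi_m$ be independent centered stationary Gaussian processes with spectral density $(\lambda^2+\omega^2)^{-\alpha-1/2}$, $\lambda>0$. Almost surely, for every invertible matrix function $\Lambda\in C^\beta$, the path $B=\Lambda\xi$ satisfies Assumption 2(3), with $\Sigma$ a constant multiple of $\Lambda\Lambda^\top$.*

**Corollary 1.** *Let $U$ have support $[0,1]^m$ or $\{e_1,\dots,e_m\}$. Let $\log\pi_0(\cdot\mid u)$ and $\mu(\cdot,u)$ be bounded in $C^\beta$ uniformly in $u$, and otherwise arbitrary. For any $\epsilon>0$, let*
$$\pi(a\mid u)\propto\pi_0(a\mid u)\exp\Big\{\epsilon\sum_{i=1}^m i\,u_i\,\xi_i(a)\Big\}.$$
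*Under Assumption 1, the conclusions of Theorem 1 hold for almost every $\xi$.*

Thus an arbitrarily small, unobserved random disturbance of such a confounded assignment places it in an identified model. Roughness alone, however, does not give identification.

**Theorem 2.** *Let $L$ be constant and $Y$ binary.*

*(a) If $\mu$ is only required to be $C^\gamma$, every model has the same observed law as one with $Q(a)=\mathbb E[Y\mid A=a]$.*

*(b) If $\Sigma$ is only required to be continuous, there are two models with two latent classes and the same observed law, such that $Q$ is strictly increasing in one and strictly decreasing in the other. Both satisfy the remaining assumptions.*

*(c) The same reversal occurs for two models that satisfy Assumptions 1, 2 and 4 with $K$ a circle.*

## 4 COMPUTATIONAL ALGORITHM

### 4.1 ESTIMATION OF THE BRACKETS

We begin with ordinary nonparametric estimates $\hat p_0,\hat p_1$, evaluated at the covariate value of the patient to be treated. Given estimates $\hat f,\hat g$ on a dyadic interval $J$, cut $J$ into pieces of dyadic length $v$. On each piece, the *empirical bracket* is the constant $|I|^{-1}[\hat f,\hat g]_t(I)$, where $I$ is the left half of the piece. Substituting empirical brackets in (1) gives estimates $\hat h_{j,q}$.

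### 4.2 LEARNING ALGORITHMS FOR THE INDIVIDUALIZED DOSE RULE

**Finitely many classes.** Let $K=\{u_1,\dots,u_k\}$. Define the *mark* of class $i$ by
$$\zeta_i(a)=\big(\rho_a(\{u_i\}),\ \mu(a,u_i),\ u_i^\top\Sigma(a)u_i\big).$$
Divide $[0,1]$ into dyadic blocks of length $w$, and each block into cells of length $w^{N}$. The appendix specifies $t,v,w$ and $N$.

1. Compute $\hat h_{j,q}$ for $q\le 2k-1$. In each block, select the cell on which the infimum of $\det(\hat h_{0,i+i'})_{0\le i,i'<k}$ is largest.
2. On that cell, apply the classical method of moments (Lindsay, 1989). Solve $\sum_{i=0}^{k-1}\hat h_{0,q+i}b_i=-\hat h_{0,q+k}$ for $0\le q<k$. Let $\hat x_1<\dots<\hat x_k$ be the roots of $x^k+\sum_i b_ix^i$. Then solve $\sum_{i=1}^k\hat x_i^q\,\hat y_{j,i}=\hat h_{j,q}$ for $0\le q<k$.
3. At the midpoint of the cell, record the marks $(\hat y_{0,i},\ \hat y_{1,i}/\hat y_{0,i},\ \hat\sigma_i)$, where $\hat\sigma_i$ is the empirical bracket of $\log\hat y_{0,i}$ with itself. Use these marks throughout the block.
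4. Match marks in adjacent blocks by nearest neighbor, obtaining step functions $\hat\zeta_i$. Put $\hat Q(a)=\sum_i\hat\zeta_{i,2}(a)\int_0^1\hat\zeta_{i,1}$.

Let $\hat d_1$ maximize $\hat Q$. If a step is undefined, return dose $0$.

**General confounders.** Fix $K$, a probability measure $P_0$ with support $K$, and $\kappa>0$. Let $\mathcal M$ consist of the models that satisfy Assumption 2 with this $K$ and fixed constants, and for which $P\ge\kappa P_0$, $\Sigma\succeq\kappa\,\mathrm{Id}$, and $s,\mu$ are $M$-Lipschitz in $u$. Choose finitely many of them whose pairs $(p_0,p_1)$ form a $1/n$-net in supremum norm. Select the one closest to $(\hat p_0,\hat p_1)$, and let $\hat d_2$ maximize its $Q$-function.

## 5 THEORETICAL RESULTS

**Assumption 5.** For a known $\varphi>0$, with probability tending to one, $\sup_{a,l,j}|\hat p_j-p_j|\le n^{-\varphi}$.

This concerns only a density and a regression. Histograms satisfy it when $L$ has a density bounded below on a cube and $p_0,p_1$ are jointly Hölder in $(a,l)$.

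**Assumption 6.** The constants $\alpha,\beta,\gamma,\eta,M$ are known and do not depend on $l$, and $\Sigma\succeq\kappa\,\mathrm{Id}$ for a fixed $\kappa>0$.

**Theorem 3.** *Suppose Assumptions 1, 2, 5 and 6 hold and $K$ has a known number $k$ of points. Suppose that, for all $l$, $a$ and $i\ne i'$,*
$$|u_i|\le M,\qquad P(\{u_i\})\ge\kappa,\qquad|u_i-u_{i'}|\ge\kappa,\qquad|\zeta_i(a)-\zeta_{i'}(a)|\ge\kappa .$$
*Then, for some $c>0$ depending only on $(k,\alpha,\beta,\gamma,\eta)$,*
$$V(d^*)-V(\hat d_1)=O_p(n^{-c\varphi}).$$

**Theorem 4.** *Suppose Assumptions 1–6 hold and, for almost every $l$, the model belongs to a known class $\mathcal M$. Then $V(d^*)-V(\hat d_2)\to0$ in probability.*

In both theorems the benchmark is the best measurable rule based on all observed covariates.

## 6 DISCUSSIONS

Theorem 1 replaces assumptions about proxies by assumptions about the fine structure of dose assignment. Neither this model nor the proximal model contains the other. Ours excludes a hidden cause that changes the dose density only smoothly, as in the Gaussian-noise designs of Anonymous (2026). It also requires doses recorded at full resolution.

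The statistical results are weaker than the identification result. The exponent in Theorem 3 is very small and deteriorates rapidly with $k$, and we do not claim that it is optimal. Theorem 4 gives neither a rate nor an efficient algorithm. We report no experiments. Minimax rates remain open, as does an exact description of the supports that permit identification.

## A TECHNICAL PROOFS

### A.1 SUPPORTING LEMMAS

Let $\mathcal S$ be the class of functions $F(a,\theta)$ on $[0,1]\times\mathbb R^m$ that are real analytic in $\theta$ and whose $\theta$-derivatives of every order, including zero, are $C^\beta$ in $a$ with norms locally bounded in $\theta$. Gradients are taken in $\theta$. Put
$$\bar F(a)=F(a,B(a)),\qquad\Gamma(F,G)=\nabla F^\top\Sigma(a)\nabla G .$$
The class $\mathcal S$ is closed under sums, products, $\theta$-derivatives and $\Gamma$. It contains
$$F_j(a,\theta)=\int\mu_j(a,u)e^{s(a,u)+u^\top\theta}P(du),\qquad\text{for which }\bar F_j=p_j .$$
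Every $\bar F$ is Hölder of order $\gamma_0=\min\{\gamma,1\}$.

The first lemma is a chain rule of the kind used for controlled paths (Gubinelli, 2004).

**Lemma 1.** *Let $B$ satisfy Assumption 2(3) and let $F,G\in\mathcal S$. There are $\eta_1,c_0\in(0,1)$, depending only on $(\alpha,\beta,\gamma,\eta)$, such that:*

*(a) $|[\bar F,\bar G]_t(I)-\int_I\overline{\Gamma(F,G)}|\le Ct^{\eta_1}$ for all $t$ and $I$. In particular, $[\bar F,\bar G]=\overline{\Gamma(F,G)}$.*

*(b) Suppose $\hat f,\hat g$ are within $\delta$ of $\bar F,\bar G$ on a dyadic interval $J$ with $|J|\ge\delta^{c_0}$. For small $\delta$, and $t,v$ chosen as in the proof, their empirical bracket is within $\delta^{c_0}$ of $[\bar F,\bar G]$ on $J$.*

*The constant $C$ and the threshold for $\delta$ depend only on $m$, $M$, the exponents, and bounds on finitely many $\theta$-derivatives of $F$ and $G$.*

**Proof.** (a) Write $B(a+x)=B^\circ(x)+e(x)$, where $B^\circ$ is the Taylor polynomial at $a$ of degree $\lceil\gamma\rceil-1$ and $e(x)=O(x^\gamma)$. By the mean value theorem,
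$$\bar F(a+x)=F(a+x,B^\circ(x))+\overline{\nabla F}(a)^\top e(x)+O(x^{\gamma+\gamma_0}).$$
Expand the first term in $\theta$ about $B(a)$, and then expand its coefficients in $x$. Since $B^\circ(x)-B(a)=O(x)$ and $\beta\le r$, this term is a polynomial of degree less than $r$ plus $O(x^\beta)$. The operator $\Delta_t$ annihilates such polynomials, including $B^\circ$. Hence
$$\Delta_t\bar F=\overline{\nabla F}^\top\Delta_tB+O(t^{\alpha+\epsilon}),\qquad\epsilon=\min\{\beta,\gamma+\gamma_0\}-\alpha>0 .$$
Assumption 2(3) bounds $t^{-2\alpha}\int|\Delta_tB|^2$. By Cauchy–Schwarz,
$$[\bar F,\bar G]_t(I)=\sum_{i,j}t^{-2\alpha}\int_I\overline{\partial_iF}\;\overline{\partial_jG}\;\Delta_tB_i\,\Delta_tB_j+O(t^\epsilon).$$
Cut $I$ into at most $t^{-\eta/2}+1$ pieces of length at most $t^{\eta/2}$. Freezing the Hölder coefficients on each piece costs $O(t^{\gamma_0\eta/2})$ in total. Applying Assumption 2(3) on every piece costs $O(t^{\eta/2})$. This proves (a).

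(b) Let $t$ be the largest power of two not exceeding $\delta^{1/(2\alpha+1)}$, and $v$ the largest not exceeding $t^{\eta_1/2}$. Put $c_0=\gamma_0\eta_1/(8\alpha+4)$. For small $\delta$ we have $2rt\le v\le|J|$, so only values on $J$ are used. By (a) and Hölder continuity, the error is
$$O(\delta t^{-2\alpha}+t^{\eta_1}/v+v^{\gamma_0})=O(\delta^{2c_0}).\qquad∎$$

For $q=2$, the next lemma is the familiar formula for a Hessian in terms of the carré du champ (Bakry et al., 2014).

**Lemma 2.** *Let $F,G_1,\dots,G_q\in\mathcal S$, and let $D^qF$ be the $q$th $\theta$-derivative, viewed as a multilinear form. Then*
$$E_q(\bar F;\bar G_1,\dots,\bar G_q)=\overline{D^qF(\Sigma\nabla G_1,\dots,\Sigma\nabla G_q)} .$$
*In particular, with $v_G=\Sigma(a)\overline{\nabla G}(a)$,*
$$E_q(p_j;\bar G_1,\dots,\bar G_q)(a)=\int\prod_{i=1}^q(u^\top v_{G_i})\,\mu_j(a,u)\rho_a(du). \tag{3}$$

**Proof.** The case $q=1$ is Lemma 1(a). Let $v=\Sigma\nabla G$. The derivative of this vector field along itself is $\Sigma\nabla^2G\,\Sigma\nabla G=\frac12\Sigma\nabla\Gamma(G,G)$. Therefore
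$$\Gamma\big(D^qF(v,\dots,v),G\big)=D^{q+1}F(v,\dots,v)+\tfrac q2D^qF\big(v,\dots,v,\Sigma\nabla\Gamma(G,G)\big).$$
Lemma 1(a), the induction hypothesis and (1) give the claim for $q+1$ equal arguments. Polarization gives it for distinct arguments. Taking $F=F_j$ yields (3), and hence (2). ∎

Call a function a *word* in $F$ if it belongs to the smallest vector space that contains $F$ and is closed under $\Gamma$. In the next lemma the dose is fixed.

**Lemma 3.** *Let $\nu$ be a finite positive measure whose compact support $K$ spans $\mathbb R^m$ and satisfies Assumption 3. Let $\Sigma$ be positive definite and $F(\theta)=\int e^{u^\top\theta}\nu(du)$. Then at some $\theta$, the gradients of the words in $F$ span $\mathbb R^m$.*

**Proof.** Assumption 3 is invariant under linear changes of coordinates, so take $\Sigma=\mathrm{Id}$. Let $H_\theta$ be the span of the gradients of all words at $\theta$. Let $\ell=\max_\theta\dim H_\theta$, and let $\Omega$ be the nonempty open set on which this maximum is attained.

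Call a real analytic function $G$ on $\mathbb R^m$ *basic* if $\nabla G(\theta)\in H_\theta$ for all $\theta\in\Omega$. Words and $\log F$ are basic, and basic functions form a vector space.

They are also closed under $\Gamma$. Near a point of $\Omega$, choose words $G_1,\dots,G_\ell$ with independent gradients and complete them to local coordinates. A basic function does not depend on the other coordinates, so it is locally a smooth function of $G_1,\dots,G_\ell$. This applies to the words $\Gamma(G_i,G_j)$. By the chain rule, it then applies to $\Gamma$ of any two basic functions.

**Step I.** We show that, for basic $G$, all $\theta'\in\mathbb R^m$ and all $\tau\in\mathbb R$,
$$\theta=\theta'+\tau\nabla G(\theta')\in\Omega\quad\Longrightarrow\quad\nabla G(\theta')\in H_\theta. \tag{4}$$
This is a version of the fact that a geodesic orthogonal to one leaf of a Riemannian foliation stays orthogonal to the leaves (Reinhart, 1959).

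For $\tau$ near $0$ and $\theta$ near a point of $\Omega$, the equation $\theta=\theta'+\tau\nabla G(\theta')$ defines $\theta'$ analytically. Put $S(\tau,\theta)=G(\theta')+\frac\tau2|\nabla G(\theta')|^2$. Differentiation gives
$$\nabla S=\nabla G(\theta'),\qquad\partial_\tau S=-\tfrac12|\nabla S|^2 .$$
The coefficients of the convergent series $S=\sum_q\tau^qS_q$ thus satisfy
$$S_0=G,\qquad(q+1)S_{q+1}=-\tfrac12\sum_{i=0}^q\Gamma(S_i,S_{q-i}).$$
They are all basic, so $\nabla G(\theta')=\nabla S(\tau,\theta)\in H_\theta$ locally.

It follows that, for any words $G_1,\dots,G_\ell$, the exterior product
$$\nabla G(\theta')\wedge\nabla G_1(\theta)\wedge\dots\wedge\nabla G_\ell(\theta),\qquad\theta=\theta'+\tau\nabla G(\theta'),$$
vanishes on an open set of $(\tau,\theta')$. It is analytic on $\mathbb R^{1+m}$, so it vanishes everywhere. Choosing words whose gradients span $H_\theta$ gives (4).

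**Step II.** Let $\mathcal V=\bigcap_{\theta\in\Omega}H_\theta$, and suppose $\mathcal V\ne\mathbb R^m$. Let $\Pi$ be the orthogonal projection onto $\mathcal V^\perp$. The set $\Pi K$ has finitely many points of largest norm, say $z_1,\dots,z_b$. They are nonzero because $K$ spans $\mathbb R^m$.

Fix $\theta\in\Omega$. For $\tau>0$, let $x_\tau$ maximize
$$\tau^{-1}\log F(\theta+\tau x)-\tfrac12|x|^2\quad\text{over }x\in\mathcal V^\perp. \tag{5}$$
A maximizer exists because $\log F$ is Lipschitz. With $\theta'=\theta+\tau x_\tau$, the first-order condition is $x_\tau=\Pi\nabla\log F(\theta')$. In particular, $x_\tau$ is bounded.

The vector $y=(\mathrm{Id}-\Pi)\nabla\log F(\theta')$ lies in $\mathcal V$. Hence $G(\vartheta)=\log F(\vartheta)-y^\top\vartheta$ is basic, and $\nabla G(\theta')=x_\tau$. Applying (4) with $-\tau$ gives $x_\tau\in H_\theta$.

As $\tau\to\infty$, the first term of (5) converges to $\max_{u\in K}u^\top x$. The convergence is locally uniform because these functions are uniformly Lipschitz. The limiting objective is
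$$\tfrac12\max_{z\in\Pi K}\big(|z|^2-|z-x|^2\big),$$
whose maximizers are $z_1,\dots,z_b$. Taking a limit point of $x_\tau$ shows that $H_\theta$ contains some $z_i$.

On the other hand, $z_i\notin\mathcal V$. So there are words for which the analytic function $z_i\wedge\nabla G_1\wedge\dots\wedge\nabla G_\ell$ is not identically zero. It vanishes whenever $z_i\in H_\theta$, so $\{\theta\in\Omega:z_i\in H_\theta\}$ is Lebesgue null. Finitely many null sets cannot cover $\Omega$. This contradiction proves $\mathcal V=\mathbb R^m$. ∎

**Lemma 4.** *If a compact set $K$ spans $\mathbb R^m$ and satisfies Assumption 3, then only finitely many matrices $T$ satisfy $TK=K$.*

**Proof.** Since $K$ is compact and contains a basis, these matrices form a compact Lie group. Choose coordinates in which the group is orthogonal. Let $\mathcal V$ be the fixed space of its identity component, and let $\Pi$ project onto $\mathcal V^\perp$.

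The identity component permutes the finitely many points of largest norm in $\Pi K$. Being connected, it fixes them. They therefore lie in $\mathcal V\cap\mathcal V^\perp$, so $\Pi K=\{0\}$ and $\mathcal V=\mathbb R^m$. A compact Lie group with trivial identity component is finite. ∎

### A.2 PROOFS FOR SECTION 3

**Proof of Theorem 1.** Call a dose $a$ *regular* if the vectors $\overline{\nabla G}(a)$ span $\mathbb R^m$ as $G$ ranges over the words in $F_0$. The set of regular doses is open.

**Step I: regular doses are dense.** Suppose $D\in\mathcal S$ and $\bar D=0$ on an open interval $I$. By Lemma 1(a), $\overline{\Gamma(D,D)}=0$ on $I$. Since $\Sigma$ is positive definite, $\overline{\partial_iD}=0$ on $I$ for every $i$. This is the usual uniqueness argument for the derivative of a controlled path (Hairer & Pillai, 2013). Iterating it and using analyticity gives $D(a,\cdot)\equiv0$ for $a\in I$.

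If $I$ contained no regular dose, this would apply to $D=\det(\nabla G_1,\dots,\nabla G_m)$ for all words $G_1,\dots,G_m$. That contradicts Lemma 3 with $\nu=e^{s(a,\cdot)}P$.

**Step II: recovery at one dose.** Let $a$ be regular for both models. Such doses form an open dense set. For an expression defining a word $G$ in $F_0$, let $G'$ be the same expression in $F_0'$ and $\Gamma'$. Since $p_0=p_0'$ and brackets depend only on paths, Lemma 1(a) and induction give $\bar G=\bar G'$. For any two words,
$$v_{G_1}^\top\Sigma(a)^{-1}v_{G_2}=[\bar G_1,\bar G_2](a)=v_{G_1'}^\top\Sigma'(a)^{-1}v_{G_2'} .$$
Two spanning families with the same Gram matrix are related by an isometry. Hence $m=m'$, and there is an invertible $R$ with $v_{G'}=Rv_G$ and $\Sigma'(a)=R\Sigma(a)R^\top$.

Put $T=(R^{-1})^\top$, so that $(Tu)^\top v_{G'}=u^\top v_G$. The left side of (3) is the same in both models. Therefore $T_*(\mu_j\rho_a)$ and $\mu_j'\rho_a'$ give the same integral to every polynomial. Both have compact support, so
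$$T_*(\mu_j\rho_a)=\mu_j'\rho_a'\quad(j=0,1),\qquad T^\top\Sigma'(a)T=\Sigma(a). \tag{6}$$
Comparing supports for $j=0$ gives $TK=K'$.

**Step III: one matrix serves all doses.** By Lemma 4, finitely many matrices map $K$ onto $K'$. For each, the set of doses satisfying (6) is closed, by continuity in $a$. These finitely many closed sets cover a dense set, so they cover $[0,1]$.

They are disjoint: if $T_1$ and $T_2$ satisfy (6) at the same dose, Assumption 4 applies to $T_2^{-1}T_1$. Since $[0,1]$ is connected, a single $T$ satisfies (6) at every dose.

Integrating over $a$ gives $T_*P=P'$. Moreover, for $P$-almost every $u$, we have $\mu'(a,Tu)=\mu(a,u)$ at all rational doses, and hence at all doses. Thus $\int\mu(a,u)P(du)$ and $\int\max_a\mu(a,u)P(du)$ agree in the two models. Apply this for almost every $l$. ∎

**Proof of Proposition 1.** By Kolmogorov's criterion, applied to the process and its mean-square derivatives, $\xi$ is almost surely $C^\gamma$ for every $\gamma<\alpha$. The stationary process $t^{-\alpha}\Delta_t\xi_1$ has spectral density
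$$g_t(\omega)=t\,|e^{it\omega}-1|^{2r}(\lambda^2t^2+t^2\omega^2)^{-\alpha-1/2}.$$
Since $r\ge\alpha+1$, we have $\sup g_t=O(t)$. Using $1-(1+y^2)^{-\alpha-1/2}\le C|y|$, we also have
$$\int g_t=c_\alpha+O(t),\qquad c_\alpha=\int|e^{ix}-1|^{2r}|x|^{-2\alpha-1}dx\in(0,\infty).$$
Thus $[\xi_1,\xi_1]_t([0,a])$ has mean $c_\alpha a+O(t)$. By the Gaussian fourth-moment formula and Plancherel's identity, its variance is $O(\int g_t^2)=O(t)$.

Take a grid of $O(t^{-1/4})$ values of $a$ with mesh at most $t^{1/4}$. By Chebyshev's inequality, the probability of a deviation above $t^{1/4}$ at some grid point is $O(t^{1/4})$. This is summable over dyadic $t$. Borel–Cantelli and monotonicity in $a$ give an almost sure error $O(t^{1/4})$, uniformly over intervals.

The processes $(\xi_i\pm\xi_j)/\sqrt2$, $i\ne j$, have the law of $\xi_1$, so polarization handles the cross terms. Hence $\xi$ satisfies Assumption 2(3) with covariance $c_\alpha\mathrm{Id}$. Apply Lemma 1(a) to the coordinates of $\Lambda(a)\theta$. ∎

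**Proof of Corollary 1.** The log normalizing constant is a bounded function of $u$ and is absorbed in $s$. Proposition 1 gives Assumption 2 with $\Sigma\propto\mathrm{diag}(1,4,\dots,m^2)$. Both supports satisfy Assumption 3. Their linear symmetries are the coordinate permutations, and only the identity among them preserves $\Sigma$. ∎

**Proof of Theorem 2.** In each model let $Y(a)=\mathbb I\{\varepsilon\le\mu(a,U)\}$, with $\varepsilon$ independent and uniform. The observed law is then determined by $(p_0,p_1)$.

(a) Keep the assignment and replace $\mu$ by $p_1/p_0$, which belongs to $C^\gamma$.

(b) Take $K=\{e_1,e_2\}$ and $B$ from Proposition 1. Write $\rho_i(a)=\rho_a(\{e_i\})$, and let $\mu(a,e_1)=\frac34+\epsilon a$ and $\mu(a,e_2)=\frac12+\epsilon a$. Define
$$\rho_1'=\rho_1+\tfrac a2\rho_2,\qquad\rho_2'=(1-\tfrac a2)\rho_2,$$
$$\mu'(a,e_1)=\mu(a,e_1),\qquad\mu'(a,e_2)=\mu(a,e_2)-\frac{a}{4(2-a)} .$$
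This leaves $p_0$ and $p_1$ unchanged. Put $P_i'=\int\rho_i'$, $B_i'=\log\rho_i'$ and $s'(a,e_i)=-\log P_i'$.

The path $B'$ is a function of $(a,B(a))$ with coordinates in $\mathcal S$ and an invertible triangular Jacobian. Lemma 1(a) therefore gives it a continuous positive definite local covariance. Assumption 4 holds in both models because the two responses never coincide. Finally, $Q$ has slope $\epsilon$, while $Q'$ has slope at most $\epsilon-P_2'/8$. Take $\epsilon>0$ small.

(c) Let $P$ be uniform on the unit circle, take $B$ with $\Sigma=\mathrm{Id}$, and put $s(u)=-\log\int e^{u^\top B(a)}da$. The vector $b(a)=\int u\,\rho_a(du)$ is the gradient of a fixed strictly convex function at the nonconstant path $B(a)$. So $b\not\equiv0$.

There is a smooth family of rotations $O(a)$ with $z=\int O(a)b(a)\,da\ne0$. Otherwise, differentiating with respect to the angle function at zero would force $b\equiv0$. For $u=(\cos\vartheta,\sin\vartheta)$, let $g(u)=\cos2\vartheta+\cos(3\vartheta+1)$ and
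$$\mu(a,u)=\tfrac12+\epsilon a-2\epsilon a\,\frac{z^\top O(a)u}{|z|^2}+\epsilon^2g(u).$$

In the second model, give $(A,U')$ the law of $(A,O(A)U)$ and put $\mu'(a,u)=\mu(a,O(a)^\top u)$. The observed law is unchanged. The variable $U'$ has mean $z$ and a density $f$ with respect to $P$ that is bounded above and away from zero. Assumption 2 holds with
$$s'(a,u)=s(O(a)^\top u)-\log f(u),\qquad B'=OB,\qquad\Sigma'=\mathrm{Id}.$$
Only the identity among orthogonal maps preserves both harmonics of $g$, so both models satisfy Assumption 4. Now $Q(a)=\frac12+\epsilon a$, while $Q'$ has slope $-\epsilon+O(\epsilon^2)$. Take $\epsilon>0$ small. ∎

### A.3 PROOFS FOR SECTION 5

Put $\delta=n^{-\varphi}$ and work on the event in Assumption 5. A rule $\hat d$ that maximizes $\hat Q$ satisfies
$$V(d^*)-V(\hat d)\le2\,\mathbb E_L\sup_a|\hat Q(a,L)-Q(a,L)|. \tag{7}$$

**Proof of Theorem 3.** All constants below are uniform in $l$, and $n$ is large. Write $\rho_i(a)=\rho_a(\{u_i\})$ and $x_i(a)=x(a,u_i)$. The nodes $x_i$ are bounded, and the weights $\rho_i$ are bounded above and away from zero.

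**Step I: moments.** By (1), $h_{j,q}$ is a fixed linear combination of expressions containing $q$ brackets. Apply Lemma 1(b) successively, tuning each bracket to the accuracy of its inputs. This gives
$$\sup_a|\hat h_{j,q}-h_{j,q}|\le\delta_1:=\delta^{c_0^{2k}}\qquad(q\le2k-1).$$

**Step II: every block has a well-conditioned cell.** For $i\ne i'$, we have $x_i-x_{i'}=\bar D$, where $D=y^\top\nabla F_0$ and $y=\Sigma(u_i-u_{i'})$. Now
$$y^\top\overline{\nabla D}=\sum_{b=1}^k\rho_b\,(u_b^\top y)^2\ \ge\ \tfrac12\min_b\rho_b\;\{(u_i-u_{i'})^\top\Sigma(u_i-u_{i'})\}^2 .$$
So $[\bar D,\bar D]$ is bounded away from zero.

If $|\bar D|\le|J|^{1/c_0}$ on a short dyadic interval $J$, then Lemma 1(b) with $\hat f=\hat g=0$ would give $[\bar D,\bar D]\le|J|$ there. This is impossible. Hence $|\bar D|>|J|^{1/c_0}$ somewhere in $J$. Fix an integer $N_0>1/(c_0\gamma_0)$. By Hölder continuity, $J$ contains a dyadic interval of length $|J|^{N_0}$ on which $|\bar D|\ge|J|^{N_0}$.

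Repeat this inside the new interval for each remaining pair. By (2), the Hankel determinant is
$$\mathcal H=\det(h_{0,i+i'})_{0\le i,i'<k}=\prod_i\rho_i\prod_{i<i'}(x_i-x_{i'})^2 .$$
Thus there is an integer $N$, depending only on $N_0$ and $k$, such that every sufficiently short block contains a cell of length $w^N$ on which $\mathcal H\ge w^N$.

Let $w$ be the smallest power of two with $\varrho:=w^N\ge\delta_1^{c_0/5}$. The estimated determinant has error $O(\delta_1)$. Therefore $\mathcal H\ge\varrho/2$ on the selected cell, and the nodes keep their order there.

**Step III: marks.** On that cell, the inverse Hankel matrix has norm $O(1/\varrho)$. The coefficients of $\prod_i(x-x_i)$ solve the exact Hankel system, so they are estimated with error $O(\delta_1/\varrho)$.

Each gap between nodes, and each product $\prod_{i'\ne i}|x_i-x_{i'}|$, is at least a constant times $\varrho^{1/2}$. Comparing signs at $x_i\pm C\delta_1\varrho^{-3/2}$ shows that the estimated polynomial has one real root that close to each $x_i$.

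The inverse Vandermonde matrix has norm $O(\varrho^{-1/2})$. Hence $\hat y_{j,i}$ estimates $\mu_j(\cdot,u_i)\rho_i$ with error $O(\delta_1\varrho^{-2})=o(\delta_1^{1/2})$, under one labeling throughout the cell. The ratios and logarithms have errors of the same order.

Next, $\log\rho_i=\log P(\{u_i\})+s(\cdot,u_i)+u_i^\top B$ has bracket $u_i^\top\Sigma u_i$ with itself. Lemma 1(b) applies with accuracy $\delta_1^{1/2}$, because $\varrho\ge\delta_1^{c_0/2}$. Consequently, up to a permutation, the recorded marks are within
$$\epsilon_n=C\big(\delta_1^{c_0/2}+w^{\gamma_0}\big)$$
of the true marks throughout the closed block.

**Step IV: matching.** Adjacent blocks share an endpoint. Their estimated marks differ by at most $2\epsilon_n$ for the same class, and by at least $\kappa-2\epsilon_n$ for different classes. The matching is therefore correct once $\epsilon_n<\kappa/4$.

Since $Q(a)=\sum_i\mu(a,u_i)\int_0^1\rho_i$, we obtain $\sup_a|\hat Q-Q|=O(\epsilon_n)$. This is bounded by a constant times a positive power of $\delta$, and (7) completes the proof. ∎

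**Proof of Theorem 4.** Give $\mathcal M$ the topology of weak convergence of $P$ and uniform convergence of $s,\mu,B,\Sigma$. All its defining conditions are closed, so $\mathcal M$ is compact by Arzelà–Ascoli. The maps from a model to $p_0,p_1,Q\in C[0,1]$ are continuous. In particular, the finite nets exist.

For a given $l$, let $\omega_l(\epsilon)$ be the supremum of $\|Q'-Q(\cdot,l)\|_\infty$ over those models in the countable union of the nets whose $(p_0',p_1')$ is within $\epsilon$ of the truth. Then $\omega_l(\epsilon)\to0$ as $\epsilon\to0$. Otherwise compactness would give a model in $\mathcal M$ with the true $(p_0,p_1)$ and a different $Q$. That contradicts Theorem 1, which requires Assumption 4 only of the true model.

The selected model is within $2\delta+1/n$ of the true $(p_0,p_1)$. By (7), the regret is at most $2\,\mathbb E_L\,\omega_L(2\delta+1/n)$. This tends to zero by dominated convergence. ∎
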